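# DL-Lite Bayesian Networks with Positive Evidence: A Short Proof of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá and Cozman proved that, given a DL-Lite Bayesian network, an explicitly listed finite domain and positive evidence, one can compute the probability of the evidence and a most probable explanation in polynomial time. Their argument rests on a recursive algorithm for counting weighted edge covers. We give a short, self-contained proof of both results that needs no such algorithm. Each role is viewed as a random 0–1 matrix in which the evidence requires certain rows and columns to be nonzero. The probability of this requirement is a single alternating sum, and the fewest ones that meet it can be placed along a diagonal.

## 1 Introduction

A few logical definitions can describe a very large Bayesian network, and it is natural to ask when inference in such a network stays efficient. Mauá and Cozman [8] gave one answer by restricting relational Bayesian networks [6] to constructs of the description logic DL-Lite [3]. In their language one may write

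$$\mathsf{survey}\equiv\mathsf{refereed}\sqcap\exists\mathsf{cites},\qquad \mathsf{hub}\equiv\mathsf{survey}\sqcap\exists\mathsf{cites}^-,\qquad \mathbb P(\mathsf{refereed})=\mathbb P(\mathsf{cites})=1/2.$$

Here a survey is a refereed text that cites something, and a hub is a survey that is cited by something. Their main result is that marginal inference and most probable explanation take polynomial time when the evidence is positive and the domain is given as a list. The network is part of the input.

The difficulty comes from inverse roles. The groundings of $\mathsf{cites}$ form a matrix. The formula $\exists\mathsf{cites}$ constrains its rows, while $\exists\mathsf{cites}^-$ constrains its columns, and every row meets every column. In [8] this dependence is handled by a reduction to weighted edge covers, several recurrences on graphs, an isomorphism argument and dynamic programming.

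Our contribution is to replace all of these steps by one use of inclusion–exclusion. If $j$ given columns are zero, the rows are still independent and have merely become $j$ entries shorter. So inclusion–exclusion over the columns alone yields a closed formula. The technique is classical; our point is that it proves the whole theorem.

Section 2 fixes the definitions. Sections 3 and 4 contain the complete proofs for marginal inferences and for explanations. Section 5, which those proofs do not use, recovers the edge cover result of [8]. Earlier work is discussed in Section 6, and two extensions appear in Section 7.

## 2 DL-Lite Bayesian networks

We use the model of [8]. Unary relations are called *concepts* and binary relations are called *roles*. A *DL-Lite Bayesian network* is an acyclic directed graph on such relations, specified as follows.

- Each root $\mathsf r$ carries a rational probability $\mathbb P(\mathsf r)\in[0,1]$. Root concepts are called *primitive*.
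- Each non-root role is the inverse $\mathsf r^-$ of its only parent $\mathsf r$.
- Each non-root concept has a definition $\mathsf s\equiv\phi_1\sqcap\dots\sqcap\phi_\ell$ in terms of its parents. Each $\phi_i$ is a concept, a negated primitive concept, or one of $\exists\mathsf r$ and $\exists\mathsf r^-$ for a role $\mathsf r$.

A *domain* $\mathcal D$ is a list of $n\ge1$ individuals, so $n$ is at most the size of the input. The *groundings* of the relations are the 0–1 random variables $\mathsf s(a)$ and $\mathsf r(a,b)$, for $a,b\in\mathcal D$. The groundings of the roots are mutually independent, and each equals 1 with the probability of its relation.

All other groundings are functions of these. The symbols $\sqcap$ and $\neg$ denote conjunction and negation. The formula $\exists\mathsf r$ holds at $a$ when $\mathsf r(a,b)=1$ for some $b$. Finally, $\mathsf r^-(a,b)$ is another name for $\mathsf r(b,a)$. We rewrite inverse roles accordingly, so from now on "role" means a root role.

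*Positive evidence* $\mathbf E$ assigns the value 1 to some groundings of arbitrary relations. The *inference* problem is to compute $\mathbb P(\mathbf E)$ exactly. Two inferences give $\mathbb P(\mathbf Q\mid\mathbf E)$ whenever $\mathbf Q$ is also positive and $\mathbb P(\mathbf E)>0$. A *most probable explanation* is an assignment to all groundings that has the largest probability among those that agree with $\mathbf E$.

We regard a role $\mathsf r$ as the $n\times n$ matrix with entries $\mathsf r(a,b)$, and we call its rows and columns *lines*. Thus $\exists\mathsf r$ holds at $a$ when row $a$ contains a 1, and $\exists\mathsf r^-$ holds at $a$ when column $a$ contains a 1. Throughout, $0^0=1$.

## 3 Marginal inferences

**Theorem 1 (Mauá and Cozman [8]).** *There is a polynomial-time algorithm that receives a DL-Lite Bayesian network, a listed domain and positive evidence $\mathbf E$, and returns $\mathbb P(\mathbf E)$.*

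We first split the evidence into independent events, and then compute the probability of each.

Visit the defined concepts, parents first. In each definition, replace every defined concept by its own conjuncts and delete repetitions. Each definition becomes a conjunction of formulas $\mathsf s$, $\neg\mathsf s$, $\exists\mathsf r$ and $\exists\mathsf r^-$ over roots. It has at most two conjuncts per root, so this takes polynomial time. As $\mathbf E$ is positive, it is now equivalent to a list of demands of two kinds:

- a root grounding has a prescribed value (call the grounding *fixed*);
- a line of a role contains a 1 (call the line *marked*).

If some grounding is fixed to both values, return 0. Entries of roles are only ever fixed to 1, so the demand on a line that contains a fixed entry is redundant. Unmark all such lines. Then

$$\mathbf E=F\cap\bigcap_{\mathsf r}H_{\mathsf r},\tag{1}$$

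where $F$ says that the fixed groundings have their prescribed values, and $H_{\mathsf r}$ says that every marked line of role $\mathsf r$ contains a 1.

No marked line contains a fixed entry, so the events on the right of (1) depend on pairwise disjoint sets of root groundings. Hence $\mathbb P(\mathbf E)=\mathbb P(F)\prod_{\mathsf r}\mathbb P(H_{\mathsf r})$, and $\mathbb P(F)$ is the product of the probabilities of the prescribed values. The next proposition gives the other factors.

**Proposition 1.** *If role $\mathsf r$ has $m$ marked rows and $k$ marked columns, and $q=1-\mathbb P(\mathsf r)$, then*

$$\mathbb P(H_{\mathsf r})=\sum_{j=0}^{k}(-1)^j\binom kj\,q^{nj}\,\bigl(1-q^{\,n-j}\bigr)^m.\tag{2}$$

*Proof.* Let $R$ be the event that every marked row contains a 1. For a set $J$ of $j$ marked columns, let $Z_J$ be the event that all these columns are zero. The event $R\cap Z_J$ says that the $nj$ entries of these columns are 0, and that each marked row has a 1 among its other $n-j$ entries. These $m+1$ conditions concern disjoint sets of entries, so

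$$\mathbb P(R\cap Z_J)=q^{nj}\bigl(1-q^{\,n-j}\bigr)^m.$$

Now $H_{\mathsf r}$ is the part of $R$ in which no marked column is zero. By inclusion–exclusion, $\mathbb P(H_{\mathsf r})=\sum_J(-1)^{|J|}\,\mathbb P(R\cap Z_J)$. Collecting the $\binom kj$ sets of each size $j$ gives (2). □

The sum (2) has at most $n+1$ terms. If $q=u/v$, each term has absolute value at most $2^n$ and a denominator dividing $v^{n^2}$, because $nj+(n-j)m\le n^2$. So the sums, and their product with $\mathbb P(F)$, take polynomially many operations on numbers of polynomial length. Theorem 1 is proved.

*Example 1.* Take the network of Section 1 with $\mathcal D=\{a,b,c\}$, and let $\mathbf E$ assert $\mathsf{hub}(a)$, $\mathsf{hub}(b)$ and $\mathsf{cites}(a,c)$. The fixed groundings are $\mathsf{refereed}(a)$, $\mathsf{refereed}(b)$ and $\mathsf{cites}(a,c)$. Row $a$ loses its mark, which leaves row $b$ and columns $a$ and $b$ marked. Therefore

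$$\mathbb P(\mathbf E)=\frac18\left(\frac78-2\cdot\frac18\cdot\frac34+\frac1{64}\cdot\frac12\right)=\frac{89}{1024}.$$

## 4 Most probable explanations

The same list of demands settles the second problem.

**Theorem 2 (Mauá and Cozman [8]).** *There is a polynomial-time algorithm that receives a DL-Lite Bayesian network, a listed domain and positive evidence $\mathbf E$, and returns a most probable explanation.*

If some grounding is fixed to both values, every assignment that agrees with $\mathbf E$ has probability zero, and any of them will do. Otherwise it suffices to find the most probable values of the root groundings subject to (1), and then to evaluate the definitions. The probability is a product over root relations, and each demand concerns only one of them. So we treat each root separately.

For a primitive concept, give the fixed groundings their prescribed values and the others a most probable value. For a role with $\alpha=\mathbb P(\mathsf r)\ge1/2$, the all-ones matrix has maximum probability and meets every demand.

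For a role with $\alpha<1/2$, a matrix with $t$ ones has probability $\alpha^t(1-\alpha)^{n^2-t}$, so we minimize $t$. The $m$ marked rows are disjoint and contain no fixed entry, and the same holds for the $k$ marked columns. Hence at least $\max(m,k)$ ones are needed besides the fixed ones.

This many suffice. Order the rows with the marked ones first, and do the same for the columns. Put a 1 in the fixed entries and in the first $\max(m,k)$ entries of the resulting diagonal, and put a 0 elsewhere. Every marked line now contains a 1, which proves Theorem 2.

## 5 Counting edge covers

The counting result behind the original proof [8, Theorem 3] also has a closed form. Let $G$ have disjoint node sets $V_1,\dots,V_4$ of sizes $n_1,\dots,n_4$. Its edges are all the pairs between $V_i$ and $V_{i+1}$, for $i=1,2,3$. Let $Z(G)$ be the sum of the weights $\lambda^{|C|}$ of the edge sets $C$ that touch every node of $V_2\cup V_3$.

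**Proposition 2.** *For such a graph,*

$$Z(G)=\sum_{j=0}^{n_3}(-1)^j\binom{n_3}{j}(1+\lambda)^{n_4(n_3-j)}\Bigl((1+\lambda)^{n_1+n_3-j}-1\Bigr)^{n_2}.$$

*In particular, $Z(G)$ is computable in polynomial time for rational $\lambda$.*

*Proof.* Consider the edge sets that touch all of $V_2$ and avoid $j$ given nodes of $V_3$. Such a set contains an arbitrary subset of the $n_4(n_3-j)$ available edges at $V_4$. At each node of $V_2$, it contains a nonempty subset of the $n_1+n_3-j$ available edges. The total weight of these sets is therefore the product of the last two factors in the $j$th term. Inclusion–exclusion over $V_3$ gives the formula. □

## 6 Related work

The model and Theorems 1 and 2 are due to Mauá and Cozman [8]. Our preprocessing is a condensed form of theirs: they also push the evidence through conjunctions, discard existentials that already have a witness, and separate the roles.

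The proofs diverge at Proposition 1. At that point they translate each factor into an edge cover partition function with weight $\alpha/(1-\alpha)$. They expand it by recurrences derived from Lin, Liu and Lu [7], identify isomorphic subproblems so that calls can be cached, and add a further recurrence for complete bipartite graphs. The proofs of the counting steps are deferred to a technical report [9], which we have not consulted. Their later treatment [4] also proceeds through weighted edge covers. Proposition 1 replaces this whole development, and it needs no separate case for $\alpha=1$ or for a fully marked matrix. For explanations, the split at $\alpha=1/2$ and the idea of minimizing the number of ones come from [8]. The diagonal replaces their reduction to minimum edge cover.

Sums like (2) are well known in enumeration. The closest is the edge cover polynomial of a complete bipartite graph, given by Akbari and Oboudi [1, Corollary 5] and restated by Mertens [10, Equation (7)]. It is the case $n_1=n_4=0$ of Proposition 2, and after rescaling it gives the case $m=k=n$ of (2). In Bayesian networks, inclusion–exclusion over positive findings is the idea of Heckerman's Quickscore algorithm [5], whose cost is exponential in the number of such findings. Our proof can be read as applying that idea to the columns only, where symmetry leaves just $k+1$ terms to compute. We know of no earlier proof of Theorem 1 along these lines.

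Lifted inference uses a similar cancellation. Van den Broeck, Meert and Darwiche [11] remove existential quantifiers by means of negative weights, and obtain polynomial-time symmetric weighted model counting for every fixed two-variable sentence. That theorem does not directly give Theorem 1, in which the network varies: two-variable model counting is #P-complete when the sentence is part of the input [2]. One could apply that machinery to each factor of (1), but it would take the place of only the few lines that prove Proposition 1.

## 7 Extensions, and conclusion

Theorem 1 remains true, still for positive evidence and a listed domain, under either of the following changes to the model.

First, let the probability of $\mathsf r(a,b)$ be a rational $1-q_a$ that depends on the row $a$. Then

$$\mathbb P(R\cap Z_J)=\prod_{a\in\mathcal D}q_a^{\,j}\prod_{\text{marked rows }a}\bigl(1-q_a^{\,n-j}\bigr).$$

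This still depends on $J$ only through its size $j$, so the same sum of $k+1$ terms applies.

Second, allow the conjuncts $\neg\exists\mathsf r$ and $\neg\exists\mathsf r^-$ in definitions. They demand that certain lines be zero. If such a line is marked or contains a fixed entry, then $\mathbb P(\mathbf E)=0$. Otherwise delete these lines, leaving an $h\times w$ matrix. The deleted entries contribute the independent factor $q^{n^2-hw}$. The proof of Proposition 1 applies to what remains, with $\mathbb P(R\cap Z_J)=q^{hj}(1-q^{\,w-j})^m$.

In summary, tractability under positive evidence rests on two facts. The evidence splits into independent demands on the root relations. Within a role, setting columns to zero leaves the rows independent, and only the number of such columns matters.
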